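# Precise runtime analysis of the 1-ANT ant colony optimizer

Claude

*Autonomous unpublished manuscript*

**Abstract**

The runtime of the 1-ANT on LeadingOnes and BinVal changes from polynomial to superpolynomial when the evaporation factor $\rho$ drops below order $1/(n\log n)$. The known bounds leave open the constant in the exponent, and hence the position of this transition.

We determine the expected runtime on LeadingOnes up to a factor $1+o(1)$ for all $\rho=\omega((\ln n)/n^2)$. It is the sum of $\frac{e-1}{2}n^2$ and an explicit term that grows like $(1.701\ldots)^{1/(n\rho)}$. For $\omega(1/n^2)\le\rho\le o(1/(n\ln n))$ we show that a typical run has the smaller base $1.337\ldots$, and that the base of the expected runtime on BinVal lies between $1.94$ and $2.28$. In this range BinVal is therefore provably harder than LeadingOnes, which had so far only been observed in experiments.

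*Keywords:* Ant colony optimization, Runtime analysis, Phase transition

## 1. Introduction

A central task in the theory of ant colony optimization (ACO) is to understand how fast good solutions are stored in the pheromone values. The 1-ANT of Neumann and Witt [1] is one of the simplest algorithms for which this question is nontrivial. It updates its pheromones only after constructing a solution at least as good as the best one so far. If the evaporation factor $\rho$ is small, the fitness grows faster than the pheromones can follow, and further updates become rare. For OneMax, the resulting phase transition was established in [1] and refined by Doerr and Johannsen [2].

Doerr, Neumann, Sudholt, and Witt [3] studied the functions LeadingOnes and BinVal. For both they proved a lower bound of $2^{\Omega(\min\{1/(n\rho),n\})}$ that holds with probability $1-2^{-\Omega(\min\{1/(n\rho),n\})}$. Their upper bounds on the expected runtime are $O(n^2(6e)^{1/(n\rho)})$ for LeadingOnes and $O(n^2(4e^2)^{1/(n\rho)})$ for BinVal. To our knowledge these are still the best bounds for small $\rho$. In the critical regime $\rho=\Theta(1/(n\log n))$ they do not determine the degree of the polynomial. They also do not tell which function is harder, a question that is raised and examined experimentally in [3, Section 7].

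More is known for related algorithms. The $(1+1)$ EA, with which the 1-ANT coincides for large $\rho$, needs expected time $(1+o(1))\frac{e-1}{2}n^2$ on LeadingOnes [4, 5, 6]. Kergaßner, Keszocze, and Wanka [7] gave an exact formula for an ACO algorithm with only two pheromone values. The MAX–MIN ant system reinforces its best solution in every iteration and does not have this phase transition [8, 9]. None of these analyses covers the gradual learning of the 1-ANT.

The aim of this paper is to close the gap for LeadingOnes. We use a parameter $K$ that differs from $1/(2n\rho)$ by at most $1/2$. For $\rho=\omega((\ln n)/n^2)$ we prove that the expected runtime is

$$(1+o(1))\left(\frac{e-1}{2}\,n^2+A\,(K+1)^{\ln 2-3/2}\,e^{CK}\right),\qquad C=\frac{\pi^2}{12}+\frac{\ln^2 2}{2},$$

with an explicit constant $A\approx2.80$. Up to a constant factor, the upper bound holds for all $\rho$. The base $6e\approx16.3$ of [3] is thus replaced by the optimal base $e^{C/2}\approx1.701$. Moreover, the exponential term is added to $n^2$ instead of being multiplied by it. The reason is that the bottleneck occurs only once, early in the run. Afterwards the pheromones of the bits that are not yet relevant drift to their bounds, and this speeds the algorithm up.

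We also show that for small $\rho$ the expectation is dominated by rare runs. For $\ln n\ll K\ll n$, the runtime is $e^{(D+o(1))K}$ with probability $1-o(1)$, where $D=\pi^2/12-(\ln^2 2)/2$. In the same range we confine the exponent of the expected runtime on BinVal to an interval strictly above $C$. We do not determine that exponent exactly.

From [3] we take the notions of essential bits and free riders (the latter go back to [10]), the idea of weighing the probability of a block of free riders against the time to rediscover it, and the use of symmetry and concavity in this calculation. The martingale view of irrelevant bits is standard in the study of genetic drift, see [11]. Our main new tool is an exact recurrence for the moments of the time between two updates.

Section 2 defines the algorithm, and Section 3 derives the recurrence. Sections 4 and 5 treat the expected and the typical runtime on LeadingOnes. Section 6 deals with BinVal, and Section 7 concludes. One longer calculation is deferred to the Appendix.

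## 2. The algorithm

As in [2] and [3, Section 3], we describe the pheromones by the success probabilities $p_i$, where $p_i$ is the probability that the ant sets bit $i$ to 1. For $n\ge3$ and $0<\rho<1$ let

$$\beta=\frac{1-\rho}{1-\rho+2n\rho},\qquad \varepsilon=1-\beta,\qquad h=\ln(1/\beta),\qquad K=1/h,\qquad z_s=\beta^s .$$

Then $|K-1/(2n\rho)|\le1/2$, and for $s\ge1$

$$\varepsilon\le h,\qquad \frac1\varepsilon\le K+1,\qquad \frac{z_s}{1-z_s}\le\frac Ks. \tag{1}$$

**Algorithm 1** (1-ANT).

1. Set $p_i:=1/2$ for all $i$ and $\mathbf x^*:=0^n$.
2. Construct $\mathbf x\in\{0,1\}^n$ by setting $\mathbf x_i=1$ with probability $p_i$, independently for all $i$.
3. If $f(\mathbf x)\ge f(\mathbf x^*)$, set $\mathbf x^*:=\mathbf x$, replace each $p_i$ by $\beta p_i+\varepsilon\mathbf x_i$, and cap it to $[1/n,1-1/n]$.
4. Go to 2.

We consider $\mathrm{LeadingOnes}(\mathbf x)=\sum_{i}\prod_{j\le i}\mathbf x_j$ and $\mathrm{BinVal}(\mathbf x)=\sum_i2^{n-i}\mathbf x_i$. For both functions the first solution is always accepted, as in [3]. The runtime $T$ is the number of solutions constructed until $1^n$ is found. Asymptotics refer to $n\to\infty$ with $\rho=\rho(n)$, and $E(Y;\mathcal E)$ means $E(Y\cdot1_{\mathcal E})$.

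We call an accepted construction a *step*. After step $t$, let $p_i(t)$ be the success probabilities, $\mathbf x^t$ the best solution, and $L_t$ its number of leading ones. Let $\tau$ be the first $t$ with $L_t=n$. Let $1/W_t$ be the probability that a construction after step $t$ is accepted.

Given all accepted solutions, the waiting times between steps are independent and geometric with means $W_t$. Hence

$$E(T)=\sum_{t\ge0}E(W_t;\,t<\tau). \tag{2}$$

On both functions, each step increases $L_t$ with probability at least $1/n$, and $W_t\le n^n$. Chernoff bounds give

$$\Pr(t<\tau)\le e^{-t/(8n)}\ \text{ for }t\ge2n^2,\qquad \sum_{t\ge n^3}E(W_t;\,t<\tau)=o(1). \tag{3}$$

The constants in our results are

$$D=\int_0^1-\ln\Big(1-\frac z2\Big)\frac{dz}z=\frac{\pi^2}{12}-\frac{\ln^22}{2}\approx0.5822,$$

$$C=\int_0^1\ln\frac{2-z}{2-2z}\,\frac{dz}z=\frac{\pi^2}6-D\approx1.0627,\qquad A=\frac{2^{4-\ln2}\,\Gamma(2-\ln2)}{\sqrt\pi\,e^{D}}\approx2.80 .$$

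## 3. On the effect of pheromone updates

Bit $i$ *joins* in step $u$ if $L_{u-1}<i\le L_u$. From then on it is rewarded in every step, so that $p_i(t)=\min\{1-1/n,\ 1-(1-p_i(u-1))z_{t-u+1}\}$ for $t\ge u$. We define the *burden* of the leading ones as

$$B_t=\prod_{u=1}^t\ \prod_{L_{u-1}<i\le L_u}\frac1{1-(1-p_i(u-1))\,z_{t-u+1}} .$$

For $t<\tau$ it satisfies

$$\max\{B_t,(1-1/n)^{-L_t}\}\ \le\ \prod_{i\le L_t}\frac1{p_i(t)}\ \le\ (1-1/n)^{-L_t}B_t\ \le\ eB_t. \tag{4}$$

Until the end of Section 5 we consider LeadingOnes, where the product in the middle equals $W_t$.

Acceptance depends only on the bits that have already joined. Until it joins, every bit therefore follows an independent copy of the *neutral chain*. This chain starts at $P_0=1/2$, samples a one with probability $P_t$, and is updated as in Algorithm 1. The variable $X_t=2P_t-1$ is symmetric about 0. Let $v_t=E(X_t^2)$.

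**Lemma 1.**

(a) If $n\ge4$ and $0<\xi\le1/4$, then $\Pr(\max_{u\le t}|P_u-1/2|>\xi)\le2\exp(-\xi^2K^2/(2t))$.

(b) If $K\to\infty$ and $t\le K^{5/4}$, then $v_t=th^2+O(K^{-3/2})$.

(c) If $K\to\infty$, $K\le n\ln n$, and $t\ge K^{5/4}/2$, then $v_t=\Omega(K^{-3/4})$.

(d) If $K\le\ln^5n$ and $t\ge\ln^{12}n$, then $1-v_t=O((\ln^5n)/n)$.

**Proof.** Without capping, $P_t$ is a martingale with increments at most $h$, and

$$E(X_{t+1}^2\mid X_t)=(1-\varepsilon^2)X_t^2+\varepsilon^2 .$$

The capped and uncapped chains agree until they leave $[1/4,3/4]$. So (a) is the maximal form of Azuma's inequality. For $t\le K^{5/4}$ we obtain $v_t=1-(1-\varepsilon^2)^t+O(e^{-\Omega(K^{3/4})})$, which gives (b).

Capping replaces a value $|X|\le1-2/n+2\varepsilon/n$ by $1-2/n$. With $\zeta=4\varepsilon/(n-2)$ this yields

$$v_{t+1}\ge(1-\zeta)\big((1-\varepsilon^2)v_t+\varepsilon^2\big).$$

Hence $v_t\ge(1-\zeta)\varepsilon^2\sum_{j<t}(1-\zeta-\varepsilon^2)^j$. In case (c) we have $\zeta+\varepsilon^2=o(K^{-5/4})$, and the claim follows. The recursion also gives $1-v_t\le(1-\varepsilon^2)^t+\zeta/\varepsilon^2$, which implies (d) by (1). □

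It is convenient to use infinitely many independent neutral chains $P^1,P^2,\ldots$ and to let $L_u+1$ be the first position after $L_{u-1}$ whose chain samples a zero in step $u$. This defines $L_t$ and $B_t$ for all $t$ and agrees with the run of the 1-ANT for $t<\tau$.

Let $\mathcal H_u$ be the history of the first $L_u+1$ chains up to step $u$. Given $\mathcal H_u$, all later chains are independent and have their unconditional distribution. Bit $L_u+1$ is called *essential*, and $p_u^*$ denotes its success probability after step $u$.

Fix a time $t$ and an exponent $0<\kappa\le1$. For $p\in[1/n,1-1/n]$ we write

$$q=1-p,\qquad x=2p-1,\qquad p^-=\max\{1/n,\beta p\},\qquad w_s(p)=\frac p{(1-qz_s)^\kappa}.$$

For $1\le s\le t$, let $E_s$ denote expectation over a variable $P$ distributed as $P_{t-s}$, and put $\alpha_s=E_s(w_s(P))$. The function $w_s$ is concave on $[0,1]$, since $w_s''$ has the sign of $(\kappa+1)pz_s-2(1-qz_s)\le0$. Thus

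$$\alpha_s\le w_s(1/2)\le1/(2-z_s)<1. \tag{5}$$

We define a linear and monotone operator on functions of $p$ by

$$(\mathcal A_sg)(p)=q\,g(p^-)+w_s(p)\,\Lambda_s(g),\qquad \Lambda_s(g)=\frac{E_s\big((1-P)\,g(P^-)\big)}{1-\alpha_s}.$$

**Lemma 2.** Let $F_0=1$ and $F_s=\mathcal A_sF_{s-1}$. Given $\mathcal H_{t-s}$, the product of the factors of $B_t^\kappa$ that belong to the last $s$ steps has expectation $F_s(p^*_{t-s})$. In particular, $E(B_t^\kappa)=F_t(1/2)$. Moreover, for $t\ge1$,

$$E(B_tL_t)\le\big(2t+K(1+\ln t)\big)\,E(B_t).$$

**Proof.** We use induction on $s$ and consider step $t-s+1$ with $p=p^*_{t-s}$. If the essential bit fails, no factor arises and its success probability becomes $p^-$. This contributes $qF_{s-1}(p^-)$.

Otherwise the essential bit is followed by $j\ge0$ further ones, the free riders, and then by a zero at the new essential bit. By independence, this case contributes

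$$w_s(p)\,\alpha_s^{\,j}\,E_s\big((1-P)F_{s-1}(P^-)\big).$$

Summing over $j$ gives the recurrence.

Now take $\kappa=1$ and weight $B_t$ by the number of bits that join in step $t-s+1$. In $\mathcal A_s$ this removes the first term and replaces $\sum_j\alpha_s^j$ by $\sum_j(j+1)\alpha_s^j$. So the expectation grows by a factor of at most $1/(1-\alpha_s)$, which is at most $2+K/s$ by (5) and (1). Summing over $s$ proves the last claim. □

The next lemma shows that every fluctuation of the neutral chains lowers our bound on the burden. Let

$$\lambda_\kappa(z)=\frac1{2-(1-z/2)^{-\kappa}},\qquad \mu_\kappa(z)=2-\frac{\kappa z}{2-z}-2(1-z/2)^\kappa .$$

**Lemma 3.** We have $\mu_\kappa\ge0$ on $[0,1]$, and for all $t$

$$E(B_t^\kappa)\le2e^4\prod_{s=1}^t\Big(\lambda_\kappa(z_s)-\tfrac14\mu_\kappa(z_s)\,v_{t-s}\Big).$$

**Proof.** Fix $s$ and abbreviate $\lambda=\lambda_\kappa(z_s)\ge1$, $\mu=\mu_\kappa(z_s)$, and $v=v_{t-s}$. Let $a_0+a_1x$ be the tangent to $w_s$ at $p=1/2$. Differentiation gives

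$$a_0=1-\frac1{2\lambda},\qquad a_1=1-a_0+\mu a_0 .$$

By concavity $a_0+a_1\ge w_s(1)=1$, so $\mu\ge0$. This argument applies to every $z<1$. With $y=\kappa z/(2-z)$, Bernoulli's inequality gives $\mu_\kappa(z)\le2-y-2/(1+y)\le1/4$. Also $|\mu_\kappa'|\le2$ on $[0,1]$.

Put $g_s(p)=1+\mu x\in[1/2,3/2]$. This function is nondecreasing, so $g_s(p^-)\le g_s(p)$. By symmetry $E_s((1-P)g_s(P))=(1-\mu v)/2$, and $1-\alpha_s\ge1/(2\lambda)$ by (5). Hence $\Lambda_s(g_s)\le\lambda(1-\mu v)$.

Expanding both sides shows that $qg_s+\lambda(a_0+a_1x)=\lambda g_s-\mu x^2/2$. Since $p\le w_s(p)\le a_0+a_1x$ and $v\le1$, we obtain

$$\mathcal A_sg_s\le\lambda g_s-\frac{\mu x^2}2-\mu vp\le\lambda g_s-\mu v\,\frac{1+x+x^2}2\le\lambda g_s-\frac38\mu v\le\Big(\lambda-\frac{\mu v}4\Big)g_s .$$

Define $g_0$ in the same way with $z_0=1$. Then $F_0\le2g_0$ and $g_{s-1}\le(1+4(z_{s-1}-z_s))g_s$. The product of these factors is at most $e^4$, and $g_t(1/2)=1$. The claim follows from Lemma 2. □

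For $\kappa=1$ we write

$$\lambda(z)=\frac{2-z}{2-2z},\qquad m(z)=\mu_1(z)=\frac{z(1-z)}{2-z}.$$

Comparison with an integral gives $\sum_{s\ge1}\ln\lambda(z_s)\le CK$. Therefore

$$E(B_t)=O(e^{CK})\qquad\text{for all }t\text{ and }\rho. \tag{6}$$

For $K\le s\le2K$ we have $m(z_s)/\lambda(z_s)=\Omega(1)$. If $K\to\infty$ and $K\le n\ln n$, then Lemma 1(c), applied to these $s$, yields

$$E(B_t)\le e^{CK-\Omega(K^{1/4})}\qquad\text{for all }t\ge K^{5/4}. \tag{7}$$

## 4. The expected runtime on LeadingOnes

**Theorem 1.** Let $Z=A\,(K+1)^{\ln2-3/2}e^{CK}$. For every $\rho$, the expected runtime of the 1-ANT on LeadingOnes is $O(n^2+Z)$. If $K=o(n/\ln n)$, that is, $\rho=\omega((\ln n)/n^2)$, then

$$E(T)=(1+o(1))\Big(\frac{e-1}2\,n^2+Z\Big).$$

For $\rho=c/(n\ln n)$ with constant $c$, the expected runtime is thus $n^{\max\{2,\,C/(2c)\}+o(1)}$, where $C/2\approx0.531$. The bound of [3] has the exponent $2+\ln(6e)/c\approx2+2.79/c$.

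The theorem also locates the end of the quadratic regime. We have $E(T)=O(n^2)$ if and only if

$$K\le\frac{2\ln n+(3/2-\ln2)\ln\ln n}C+O(1).$$

For values of $K$ outside the range of the theorem, the "only if" part follows from the lower bound of [3] quoted in Section 1. The threshold lies at $\rho\sim C/(4n\ln n)\approx0.266/(n\ln n)$.

We need three lemmas. The first concerns the bottleneck and is proved in the Appendix.

**Lemma 4.** If $K\to\infty$, then $\sum_{t\le K^{5/4}}E(B_t)=(1+o(1))Z$. The terms with $t>2K\ln K$ contribute $o(Z)$.

The second lemma says that the burden is negligible once the neutral chains have reached their bounds. Let $t_2=\lceil\ln^{12}n\rceil$.

**Lemma 5.** If $K\le\ln^5n$, then $\sum_{t\ge2t_2}E(B_t-1;\,t<\tau)\le n(\ln n)^{O(1)}$.

**Proof.** Fix $t\ge2t_2$ and $\kappa=1$. By Lemma 1(d),

$$H:=\sup_{u\ge t_2}E(P_u(1-P_u))=O((\ln^5n)/n).$$

By (1) we have $w_s(p)\le p+Kpq$. For $s\le t_2$ this gives $1-\alpha_s\ge1/2-KH$. For $g(p)=1+jKp$ with $0\le j\le t_2$ it follows that

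$$\Lambda_s(g)\le\frac{1/2+jKH}{1/2-KH}\le1+\chi,\qquad\text{where }\chi=(\ln n)^{O(1)}/n .$$

Consequently $\mathcal A_sg\le(1+\chi)(1+(j+1)Kp)$. By induction, $F_{t_2}(p)\le(1+\chi)^{t_2}(1+t_2Kp)$.

Let $u=t-t_2$. If $u<\tau$, the bits that joined up to step $u$ contribute a factor of at most $(1-\beta^{t_2})^{-n}\le1+1/n$ to $B_t$. Using Lemma 2, $B_t\ge1$, and $p_u^*\ge1/n$, we get

$$E(B_t-1;\,t<\tau)\le E(B_t-1;\,u<\tau)\le(\ln n)^{O(1)}E(p_u^*;\,u<\tau).$$

Finally, $\sum_uE(p_u^*;\,u<\tau)$ is the expected number of improving steps, which is at most $n$. □

The third lemma provides the quadratic term.

**Lemma 6.** Let $\Sigma=\sum_tE((1-1/n)^{-L_t};\,t<\tau)$. Then $\Sigma\le(1+o(1))\frac{e-1}2n^2$, with asymptotic equality if $K\le\ln^5n$.

**Proof.** Let $N_i$ be the number of $t\ge1$ with $L_t=i-1$, so that

$$\Sigma=1+\sum_{i=1}^n(1-1/n)^{-(i-1)}E(N_i).$$

Let $\sigma_i$ be the first step $u\ge1$ with $L_u\ge i-1$. It is independent of chain $i$, and $N_i$ is the number of consecutive zeros that this chain samples from step $\sigma_i$ on. The first sample is a zero with probability $1/2$, and each further one with conditional probability at most $1-1/n$. Hence $E(N_i)\le n/2$. Since $\sum_{i<n}(1-1/n)^{-i}\sim(e-1)n$, the upper bound follows.

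Now let $K\le\ln^5n$ and $i\ge\sqrt n$. A step gains at most two leading ones in expectation, so $\sigma_i>t_2$ with probability $1-o(1)$. By Lemma 1(d), Markov's inequality, and symmetry, $P^i_{\sigma_i-1}\le n^{-1/2}$ holds with probability $1/2-o(1)$. Conditional on this event,

$$\Pr(N_i\ge j)\ge\prod_{l<j}(1-1/n)(1-\beta^ln^{-1/2})\ge(1-1/n)^j\big(1-(K+1)n^{-1/2}\big).$$

Summing over $j\ge1$ gives $E(N_i)\ge(1-o(1))n/2$, uniformly in $i\ge\sqrt n$. □

**Proof of Theorem 1.** By passing to subsequences, we may treat the ranges of $K$ separately. If $K\ge n\ln n$, then $E(T)\le n^n\le e^K=O(Z)$, as claimed. In the other cases we use that, by (4),

$$0\le W_t-(1-1/n)^{-L_t}\le e(B_t-1)\qquad(t<\tau). \tag{8}$$

Let $K\le\ln n$. Then $Z=o(n^2)$. By (6) and Lemma 5,

$$\sum_tE(B_t-1;\,t<\tau)\le O(t_2n^C)+n(\ln n)^{O(1)}=o(n^{3/2}). \tag{9}$$

The claim follows from (2), (8), and Lemma 6.

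Let $\ln n<K<n\ln n$. We first show

$$\sum_{t>K^{5/4}}E(B_t-1;\,t<\tau)=o(n^2+Z).$$

If $K\le\ln^5n$, we apply (7) to the at most $2t_2=O(K^{12})$ terms with $t<2t_2$, and Lemma 5 to the others. If $K>\ln^5n$, we apply (7) to the terms with $t<n^3$, noting that $n^3=e^{o(K^{1/4})}$, and (3) to the others.

The terms with $t\le K^{5/4}$ contribute only $O(K^{5/4})=o(Z)$ to $\Sigma$. So (2) and (8) give

$$E(T)=\Sigma+\sum_{t\le K^{5/4}}E(W_t;\,t<\tau)+o(n^2+Z).$$

By (4) and Lemma 4, the sum in the middle is $O(Z)$. With Lemma 6 this proves the upper bound.

Finally, let also $K=o(n/\ln n)$. For large $n$ we have $|W_t1_{t<\tau}-B_t|\le2B_tL_t/n$. For $t<\tau$ this follows from (4) and $(1-1/n)^{-L_t}\le1+2L_t/n$, and otherwise from $L_t\ge n$. By Lemma 2, the terms with $t\le2K\ln K$ satisfy

$$E(B_tL_t)=O(K\ln K)\,E(B_t)=o(n)\,E(B_t).$$

By Lemma 4, the sum in the middle is therefore $(1+o(1))Z$. Lemma 6 determines $\Sigma$ unless $K>\ln^5n$, and in that case $n^2=o(Z)$. □

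## 5. The typical runtime on LeadingOnes

For large $K$, the expectation in Theorem 1 is dominated by runs that collect unusually many free riders within a short time. Most runs are much faster.

**Theorem 2.** Let $\delta>0$ be a constant, and consider the 1-ANT on LeadingOnes.

(a) For every $\rho$, we have $T\le7n^2+e^{(D+\delta)K}$ with probability $1-o(1)$.

(b) If $K\to\infty$ and $K=o(n)$, then $T\ge e^{(D-\delta)K}$ with probability $1-e^{-\Omega(K)}$.

For $\ln n\ll K\ll n$, this identifies the optimal constant in the lower bound of [3]. For $K=3\ln n$, almost all runs take at most $8n^2$ evaluations, whereas the expected runtime exceeds $n^{3.18}$.

**Proof.** (a) With $\ell(z)=-\ln(1-z/2)\le\ln2$, we have for small $\kappa$

$$\ln\lambda_\kappa(z)=-\ln(2-e^{\kappa\ell(z)})\le(1+O(\kappa))\,\kappa\,\ell(z).$$

Also $\sum_s\ell(z_s)\le DK$. We choose $\kappa$ as a sufficiently small constant. Lemma 3 and Markov's inequality then give

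$$\Pr\big(B_t\ge e^{(D+\delta/2)K}\big)=O(e^{-\Omega(K)})\qquad\text{for all }t. \tag{10}$$

Let $t_3=0$ if $K\le\ln n$, let $t_3=2t_2$ if $\ln n<K\le\ln^5n$, and let $t_3=2n^2$ otherwise. In the last two cases $t_3=e^{o(K)}$. By (10), a union bound, (4), and Markov's inequality, the first $t_3$ waiting times sum to at most $e^{(D+\delta)K}$ with probability $1-o(1)$.

By (3), (9), and Lemma 5, with probability $1-o(1)$ we have $\tau\le2n^2$ and $\sum_{t_3\le t<\tau}(B_t-1)\le n^{3/2}$. Condition on such a sequence of accepted solutions. The remaining waiting times have total mean at most $6n^2$, and each has mean $O(n^{3/2})$. Their total variance is thus $O(n^{7/2})$. Chebyshev's inequality bounds their sum by $7n^2$ with probability $1-o(1)$.

(b) Let $t=\lceil MK\rceil$, where $M$ is a large constant, and let $\xi\le1/4$ be a small positive constant. Let chain $i$ sample a one in step $u$ if $U_{i,u}\le P^i_{u-1}$, where the $U_{i,u}$ are independent and uniform on $[0,1]$.

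Let $\Delta_u^\pm$ be the number of consecutive positions $i=L_{u-1}+1,L_{u-1}+2,\ldots$ with $U_{i,u}\le1/2\pm\xi$. Each of the two sequences consists of independent geometric variables, with mean $(1\pm2\xi)/(1\mp2\xi)$.

By Lemma 1(a) and Chernoff bounds, with probability $1-e^{-\Omega(K)}$ the first $4t$ chains stay within $\xi$ of $1/2$ up to step $t$, and $\sum_{u\le t}\Delta_u^+<4t\le n$. In this case induction shows $\Delta_u^-\le L_u-L_{u-1}\le\Delta_u^+$ for all $u\le t$. Hence $t<\tau$ and

$$\ln W_t\ge\ln B_t\ge\sum_{u=1}^t-\Delta_u^-\,\ln\big(1-(1/2-\xi)z_{t-u+1}\big).$$

For suitable $M$ and $\xi$, the right-hand side has mean at least $(D-\delta/4)K$. It is a sum of $O(K)$ independent geometric variables with bounded weights. So it exceeds $(D-\delta/2)K$ with probability $1-e^{-\Omega(K)}$. The next waiting time is then smaller than $e^{(D-\delta)K}$ with probability at most $e^{-\delta K/2}$. □

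## 6. Extension to BinVal

On BinVal, the bits after the leftmost zero influence acceptance, so Lemma 2 does not apply. Instead, we follow the position of the best solution in the lexicographic order. Let

$$C_B=\int_0^1-\ln\big(\log_2(2-z)\big)\frac{dz}z\approx1.328 .$$

The strictly convex function $-\log_2r$ agrees with $2(1-r)$ at $r=1/2$ and $r=1$. Taking $r=1/(2-z)$ gives $\log_2(2-z)<1/\lambda(z)$ for $0<z<1$. Hence $C_B>C$.

**Theorem 3.** Consider the 1-ANT on BinVal.

(a) For every $\rho$, we have $E(T)=O(n^4e^{\pi^2K/6})$.

(b) If $K\to\infty$ and $K=o(n)$, then $E(T)\ge e^{(C_B-o(1))K}$.

Part (a) lowers the base $4e^2\approx29.6$ of [3] to $e^{\pi^2/12}\approx2.276$, and it improves that bound in particular for all $K\ge\ln n$. By part (b) and Theorem 1, the expected runtime on BinVal exceeds that on LeadingOnes by a factor $e^{\Omega(K)}$ whenever $2\ln n\le K=o(n)$. This confirms the experimental finding of [3] in that range.

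**Proof.** Let $G_u(\mathbf x)$ be the probability that a construction after step $u$ is lexicographically at least $\mathbf x$. We generate the steps from independent uniform variables $U_1,U_2,\ldots$ on $(0,1]$, letting $\mathbf x^u$ be the largest string with

$$G_{u-1}(\mathbf x^u)\ge U_u\,G_{u-1}(\mathbf x^{u-1}).$$

For $u<\tau$ define

$$R_u=\frac{G_u(\mathbf x^u)}{\prod_{i\le L_u}p_i(u)},\qquad R_u'=\frac{G_{u-1}(\mathbf x^u)}{\prod_{i\le L_u}p_i(u-1)} .$$

These are the probabilities, after and before the update, of sampling a suffix that is at least the part of $\mathbf x^u$ behind its leading ones. We have $R_0=1$, $R_u\ge p_{L_u+1}(u)\ge1/n$, and $R'_u\ge p_{L_u+1}(u-1)$. By (4), $B_t\le W_t\le eB_t/R_t$.

A sample after the update can be obtained from a sample before it by overwriting each bit independently, with probability at most $\varepsilon$, by the corresponding bit of $\mathbf x^u$. The outcome of the comparison with $\mathbf x^u$ can change only if the first differing position is overwritten. Thus

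$$\beta R_u'\le R_u\le R_u'+\varepsilon. \tag{11}$$

Put

$$Y_u=\sum_{L_{u-1}<i\le L_u}\ln\frac1{p_i(u-1)},\qquad V_u=\ln\frac{G_{u-1}(\mathbf x^{u-1})}{G_{u-1}(\mathbf x^u)}\le\ln\frac1{U_u}.$$

Then $Y_u=V_u+\ln R_u'-\ln R_{u-1}$. For weights $0\le\theta_1\le\dots\le\theta_t<1$ and $t<\tau$, summation by parts gives

$$\sum_{u=1}^t\theta_uY_u=\sum_{u=1}^t\theta_u\Big(V_u+\ln\frac{R'_u}{R_u}\Big)+\theta_t\ln R_t+\sum_{u=1}^{t-1}(\theta_{u+1}-\theta_u)\ln\frac1{R_u}. \tag{12}$$

(a) Take $\theta_u=z_{t-u+1}$. The weighted AM–GM inequality gives $1-qz\ge p^z$, so $\ln B_t\le\sum_u\theta_uY_u$. By (11), $\sum_u\theta_u\ln(R_u'/R_u)\le h\sum_sz_s\le1$. Using $R_u\ge1/n$ in (12), we obtain

$$W_t\le eB_t/R_t\le e^2n\prod_{u=1}^tU_u^{-\theta_u}.$$

Therefore

$$E(W_t;\,t<\tau)\le e^2n\prod_{s\ge1}(1-z_s)^{-1}\le e^2n\,e^{\pi^2K/6}.$$

The claim follows from (2) and (3).

(b) Fix constants $0<\delta<1$ and $M>0$. Let $t=\lceil MK\rceil$ and $N=\min\{n,\lfloor K^2\rfloor\}$, so that $N=\omega(K)$. With $\vartheta(z)=-\log_2(1-z/2)$, take $\theta_u=(1-\delta)\vartheta(z_{t-u+1})$.

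As $p\to1/2$, the ratio $\ln(1-qz)/\ln(1-z/2)$ tends to 1 uniformly in $z\in(0,1]$. So there is a constant $0<\xi\le1/8$ such that

$$\frac1{1-qz}\ge p^{-(1-\delta)\vartheta(z)}\qquad\text{whenever }|p-1/2|\le\xi .$$

Call a time $u$ *good* if $L_u\le N/2$ and $|p_i(u)-1/2|\le\xi$ for all $L_u<i\le N$. Let $\mathcal G$ be the event that the times $0,\dots,t$ are good.

On $\mathcal G$ we have $t<\tau$, $\ln B_t\ge\sum_u\theta_uY_u$, and $R_u,R_u'\ge1/4$. By (11), $\ln(R'_u/R_u)\ge-4\varepsilon$. The single string $\mathbf x^u$ carries at most a fraction $4(3/4)^{N/2}$ of $G_{u-1}(\mathbf x^u)$. By the maximality of $\mathbf x^u$, this implies $V_u\ge\ln(1/U_u)-o(1/K)$. Hence (12) yields $W_t=\Omega(\prod_uU_u^{-\theta_u})$ on $\mathcal G$.

We use an exponential change of measure. Under $\widetilde\Pr$, let $U_1,\dots,U_t$ be independent with densities $\psi_u(r)=(1-\theta_u)r^{-\theta_u}$. Then

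$$E(T)\ge E(W_t;\mathcal G)=\Omega\Big(\widetilde\Pr(\mathcal G)\prod_{u=1}^t\frac1{1-\theta_u}\Big).$$

The logarithm of the product, divided by $K$, tends to

$$\int_{e^{-M}}^1-\ln\big(1-(1-\delta)\vartheta(z)\big)\frac{dz}z .$$

This integral tends to $C_B$ as $\delta\to0$ and $M\to\infty$. It remains to show that $\widetilde\Pr(\mathcal G)=1-o(1)$.

Consider a step $u\le t$ that starts at a good time. Let $L=L_{u-1}$ and $L<i\le N$. The values of $U_u$ that lead to the same first $i-1$ bits form an interval of length at most

$$\ell=4(3/4)^{i-1-L}.$$

Every interval of this length has $\psi_u$-mass at most $\ell^\delta$. In particular, $L_u\ge i-1$ has conditional probability at most $\ell^\delta$. So $\min\{L_u,N-1\}-L$ has expectation $O(1)$. By Markov's inequality, the first time that is not good occurs by time $t$ and has $L_u>N/2$ with probability only $O(t/N)=o(1)$.

Next we bound the bias of bit $i$. In each of the above intervals, except possibly the one containing 1, the values that give $\mathbf x_i^u=1$ form a fraction $p_i(u-1)$. We claim that

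$$\big|\widetilde\Pr(\mathbf x_i^u=1\mid U_1,\dots,U_{u-1})-p_i(u-1)\big|\le4\ell^\delta. \tag{13}$$

We may assume $\ell<1$. The exceptional interval and the intervals that meet $(0,\ell)$ have total mass at most $3\ell^\delta$. Every other interval contributes at most its length times the oscillation of $\psi_u$ on it. Since $\psi_u$ is decreasing, these contributions sum to at most $\ell\psi_u(\ell)\le\ell^\delta$. This proves (13).

A step from a good time increases $L$ if $U_u\le1/4$, and this event has $\widetilde\Pr$-probability at least $1/4$. So with probability $1-o(1)$, no value of $L$ is kept for more than $\sqrt K+1$ good times up to $t$.

Follow $p_i$ until bit $i$ joins, a time is not good, or time $t$ is reached. No capping occurs in this period. By (13), the accumulated conditional drift of $p_i$ is at most

$$\varepsilon(\sqrt K+1)\sum_{j\ge0}4\big(4(3/4)^j\big)^\delta=o(1).$$

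The martingale part has increments at most $h$. By Azuma's inequality, it exceeds $\xi/2$ in absolute value with probability $e^{-\Omega(K)}$. A union bound over the $N\le K^2$ bits completes the proof. □

## 7. Conclusions

For $\rho=\omega((\ln n)/n^2)$, the expected runtime of the 1-ANT on LeadingOnes is asymptotically that of the $(1+1)$ EA plus the cost of a single bottleneck during the first $O(K\ln K)$ updates. For $\ln n\ll K\ll n$, typical runs have a smaller exponent than the expectation, and BinVal has a larger one.

Two questions remain open. For $K=\Omega(n/\ln n)$, the length of the bit string can affect the bottleneck, and Theorem 1 gives only an upper bound. For BinVal, there is a gap between $C_B\approx1.328$ and $\pi^2/6\approx1.645$. We conjecture that $C_B$ is the correct constant for $\ln n\ll K\ll n$.

## Appendix

Throughout the Appendix, $K\to\infty$, $\kappa=1$, and $1\le t\le K^{5/4}$. All error terms are uniform in $s$ and $t$. For $0\le s\le t$ let

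$$c(z)=\frac{z\,(2-m(z))}{2-z},\qquad \nu_s=h\,m(z_s)+(t-s)h^2c(z_s)=O(z_sK^{-3/4}).$$

**Lemma 7.** $\displaystyle E(B_t)=(1+o(1))\prod_{s=1}^t\frac{\lambda(z_s)}{1+\nu_s}$.

**Proof.** Let $y_0=0$ and $y_s=(1+\nu_s)/\lambda(z_s)$ for $s\ge1$. Since $1/\lambda(z)\le1-z/2$, we have $y_s\le1$. Define

$$g_0=1,\qquad g_s(p)=w_s(p)+qy_s\,g_{s-1}(p^-).$$

Then $0\le g_s\le s+1$. We will show that for $s\ge1$

$$E_s(g_s(P))=1+O\big(z_s(1-z_s)K^{-4/3}+K^{-4}\big). \tag{14}$$

This implies the lemma as follows. By (5), $1-\alpha_s\ge(1-z_s)/2$, so

$$r_s:=y_s\Lambda_s(g_{s-1})=\frac{E_s(g_s(P))-\alpha_s}{1-\alpha_s}=1+O(z_sK^{-4/3}+K^{-3}).$$

Hence $\sum_s|r_s-1|=o(1)$. The function $y_s\mathcal A_sg_{s-1}=qy_sg_{s-1}(p^-)+r_sw_s$ lies between $\min\{1,r_s\}\,g_s$ and $\max\{1,r_s\}\,g_s$. By induction, $F_t\prod_{s=1}^ty_s=(1+o(1))g_t$. Finally, $g_t(1/2)=1+o(1)$ by (14) with $s=t$, and Lemma 2 applies.

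To prove (14), we compare $g_s$ with

$$f_s(p)=\frac p{(1-qy_s)(1-qz_s)}.$$

This function satisfies $f_0=1$, $f_s=w_s+qy_sf_s$, and $0\le f_s\le K+1$. Abbreviate $z=z_s$, $m=m(z)$, $b=z/(2-z)$, and

$$\eta=(1-z)\nu_s=(1-z)hm+(t-s)h^2m(2-m)=O(mK^{-3/4}).$$

Multiplying out the denominator gives

$$f_s=\frac1{1-\phi_s(x)},\qquad \phi_s(x)=\frac{1-x}{1+x}\,\big(mx+\eta(1+bx)\big). \tag{15}$$

By Lemma 1(a), $|X_{t-s}|\le K^{-1/3}$ holds except with probability $e^{-\Omega(K^{1/12})}$. The exceptional event is absorbed by the term $K^{-4}$ in (14).

For $|x|\le K^{-1/3}$, expanding (15) shows that the even part of $f_s$, as a function of $x$, equals

$$1+\eta-m(2-m)x^2+O(mx^4+\eta x^2+\eta^2).$$

The error term is $O(mK^{-4/3})$. By symmetry and Lemma 1(b),

$$E_s(f_s(P))=1+(1-z)hm+O(mK^{-4/3}+K^{-4}). \tag{16}$$

Next let $d_s(p)=f_{s-1}(p^-)-f_s(p)$ and $|x|\le2K^{-1/3}$. Passing from $p$ to $p^-$ changes $x$ by $-h+O(K^{-4/3})$, and $\partial f_s/\partial x=m(1+O(K^{-1/3}))$ by (15). Passing from $s$ to $s-1$ changes $m$ and $b$ by $O(hz)$ and $\eta$ by $O(hzK^{-3/4})$. It therefore changes $\phi_s$ by $O(zK^{-4/3})$. Altogether,

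$$d_s(p)=-hm+O(zK^{-4/3}). \tag{17}$$

The definitions give

$$(g_s-f_s)(p)=qy_s\big(d_s(p)+(g_{s-1}-f_{s-1})(p^-)\big).$$

Starting from $|x|\le K^{-1/3}$, we iterate this identity $J=\min\{s,\lceil\ln^2K\rceil\}$ times. With $p_j=\beta^jp$ and $q_j=1-p_j$, we obtain

$$(g_s-f_s)(p)=\sum_{j=0}^{J-1}d_{s-j}(p_j)\prod_{i=0}^jq_iy_{s-i}+O(K^{-4}).$$

Indeed, the remainder vanishes if $J=s$, and otherwise it is $O((2/3)^JK^{5/4})$.

Let $\gamma=(1-z)/(2-z)\le1/2$. The three ingredients of the sum are estimated as follows.

- The first factor of each product is $q_0y_s=\gamma(1+O(K^{-1/3}))$.
- Each further factor is $\gamma+O(K^{-1/3})$.
- By (17), $d_{s-j}(p_j)=-hm+O(zK^{-4/3})$ for all $j<J$.

Moreover, $\gamma^J=O(K^{-1/3})$, because either $J\ge\ln^2K$ or $\gamma\le sh\le h\ln^2K$. Summing the geometric series and using $\gamma/(1-\gamma)=1-z$, we get

$$(g_s-f_s)(p)=-(1-z)hm+O\big(z(1-z)K^{-4/3}+K^{-4}\big).$$

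Together with (16) and $m\le z(1-z)$, this proves (14). □

**Proof of Lemma 4.** We use the classical estimate

$$\prod_{s\ge1}(1-e^{-sh})^{-1}\sim\sqrt{h/(2\pi)}\;e^{\pi^2/(6h)}\qquad(h\to0),$$

which follows from the transformation law of the Dedekind eta function [12, Chapter 3]. The trapezoidal rule gives $\sum_{s\ge1}\ln(1-z_s/2)=-DK+\frac12\ln2+o(1)$. Hence

$$\Pi:=\prod_{s\ge1}\lambda(z_s)\sim\frac{e^{CK}}{\sqrt{\pi K}} .$$

Since $\sum_s\nu_s^2=o(1)$, Lemma 7 yields

$$E(B_t)\sim\Pi\cdot\exp\Big(-\sum_{s>t}\ln\lambda(z_s)-\sum_{s=1}^t\nu_s\Big).$$

We have $\ln\lambda(z)\ge z/2$. So the terms with $t<\frac23K\ln K$ are at most $\Pi e^{-\Omega(K^{1/3})}$ and can be neglected. For the other $t$, the expansion $\ln\lambda(z)=z/2+O(z^2)$ gives

$$\sum_{s>t}\ln\lambda(z_s)=K\beta^t/2+o(1).$$

Using $c(z)/z=1-\frac1{2-z}+\frac2{(2-z)^2}$, we compute

$$\int_0^1m(z)\frac{dz}z=1-\ln2,\qquad c_0:=\int_0^1c(z)\frac{dz}z=2-\ln2,\qquad \int_0^1c(z)\ln\frac1z\,\frac{dz}z=1+\ln2-D .$$

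The sums $\sum_{s\le t}hm(z_s)$, $\sum_{s\le t}hc(z_s)$, and $\sum_{s\le t}sh^2c(z_s)$ are Riemann sums for these three integrals, with errors $O(K^{-1/2})$. As $th\le K^{1/4}$, we obtain

$$\sum_{s=1}^t\nu_s=c_0th-2\ln2+D+o(1).$$

With $r=K\beta^t/2$ this means

$$E(B_t)\sim4e^{-D}\,\Pi\,(2r/K)^{c_0}e^{-r}.$$

Consecutive values of $\ln r$ differ by $1/K$, and $r$ ranges from about $K^{1/3}/2$ down to $o(1)$. Therefore

$$\sum_{t\le K^{5/4}}E(B_t)\sim4e^{-D}\,\Pi\,(2/K)^{c_0}K\int_0^\infty r^{c_0-1}e^{-r}\,dr\sim A\,K^{\ln2-3/2}e^{CK}\sim Z .$$

The terms with $t>2K\ln K$ have $r<1/(2K)$ and contribute $o(Z)$. □
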